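# Noise Sets the Purity of Optimal Neurons: The Exact Width–Risk Tradeoff of Shallow Diffusion Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-learning analyses of diffusion models count a neuron as a success when it is *pure*, that is, aligned with one dictionary atom. We ask whether the best denoiser of a given width has pure neurons. Consider signed sparse codes over $d$ atoms of amplitude $\alpha$, with noise levels up to $\alpha/\sqrt{2\rho\log d}$ for a non-integer $\rho$. We prove that the least relative risk of a one-hidden-layer ReLU network with $\lambda d$ neurons and at most quasi-polynomial weights converges to

$$\Big(1-\lambda\big(1-2^{-\lfloor\rho\rfloor}\big)\Big)_+ .$$

The optimum is attained by placing the neurons at the leaves of binary trees of atoms. When there is no spare width, almost every neuron of every optimal network reads exactly $\lfloor\rho\rfloor$ atoms. At the optimum, therefore, high noise forces purity and low noise forces entanglement. We also find the exact risk for data with coarse and fine features, where splitting the coarse neurons is strictly better than keeping separate neurons for fine detail.

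## 1. Introduction

A diffusion model learns to remove Gaussian noise over a range of noise levels (Ho et al., 2020). A recent analysis of curriculum training (Anonymous, n.d.), which we call *the source*, studies a one-hidden-layer ReLU denoiser on data made of coarse and fine sparse features. Its curriculum lowers the noise and unlocks neurons in stages. The gain is explained through purity, and entangled neurons are presented as damage done by high noise.

That analysis has $d^{1.1}$ neurons for $2d$ features, so neurons are never scarce. A method that rations neurons raises two further questions.

- **The value of a neuron:** How much signal can a given number of neurons recover at a given noise level?
- **The value of purity:** Are the neurons of the best network pure?

Two bounds are immediate. The outputs of $\lambda d$ neurons span at most $\lambda d$ dimensions, so the relative risk on $d$ atoms is at least $1-\lambda$. Soft thresholding spends two pure neurons per atom and achieves $(1-\lambda/2)_+$ when the atoms are detectable. We know of no sharper bounds for this problem. We close the gap, with three contributions.

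1. **The exact tradeoff.** A neuron is worth $1-2^{-B}$ features, where $B=\lfloor\rho\rfloor$. The lower bound allows dense neurons, arbitrary biases, very large cancelling weights and a free skip connection.

2. **The structure of optimal networks.** Unless there is spare width, almost all neurons read exactly $B$ atoms. Pure networks are strictly suboptimal once $\rho>2$.

3. **The best use of capacity across scales.** If the amplitude ratio is polynomially below $\sqrt d$, then about $2d$ neurons recover both scales. Strictly separating the scales raises this to $d+d/(1-2^{-B})$. Allowing only one atom per neuron raises it to $4d$.

| $\rho$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
|---|---|---|---|---|---|
| Atoms per optimal neuron | – | 1 | 2 | 3 | 4 |
| Width needed for $d$ atoms | no linear width | $2d$ | $4d/3$ | $8d/7$ | $16d/15$ |

### 1.1. Related Works

**Purity and shallow denoisers.** The source builds on the purification analyses of Allen-Zhu & Li (2022) and Wen & Li (2021), which describe what training finds. The closest structural result is that of Zeno et al. (2023): for certain data geometries, minimum-norm shallow denoisers have neurons aligned with the data rays. Their budget is norm, whereas ours is width. Wang (2026) gives sharp size thresholds for denoisers whose features are chosen independently of the hidden directions. Our neurons may depend on the dictionary in any way. The first step of our staircase, $\rho=1$, is the classical threshold of sparse estimation (Donoho et al., 1992).

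**Superposition.** Elhage et al. (2022) observed that sparsity favors shared neurons, with plateaus in the number of features per dimension. Their "asymmetric superposition" stores features at unequal magnitudes, as our trees do. Later theory includes bounds for Boolean computation (Hänni et al., 2024; Adler & Shavit, 2024), for linear readout (Garg et al., 2026), and for tied autoencoders with power activations (Basu Roy Chowdhury & Weiner, 2026). Those bounds hide constant or logarithmic factors, and in our problem the constant is the whole question. Mencattini et al. (2026) derive polysemanticity from the co-occurrence of features, which plays no role here.

**Proof techniques.** Approximation by a hierarchy of powers of $\varepsilon$ is familiar from border rank (Bini et al., 1979). Freezing most gates by anti-concentration is standard for threshold circuits (Kane & Williams, 2016). Lemma 2 is the random-order clustering of Calinescu et al. (2005), with a ball-growth argument as in Mendel & Naor (2007).

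## 2. Diffusion Model

A clean sample $x_0\in\mathbb R^{d_1}$ is observed as $x_\tau=x_0+\tau\xi$, where $\xi\sim\mathcal N(0,I)$. A training stage draws $\tau$ uniformly from an interval $[\tau_-,\tau_+]$ and has population loss

$$\mathcal L(g)=\mathbb E\,\|g(x_\tau)-x_0\|^2 .$$

As in the source, $g$ does not receive $\tau$. We allow any $0\le\tau_-\le\tau_+$, so a single known noise level is a special case.

## 3. Sharing Neurons Between Features

Both constructions act on small blocks of orthonormal atoms $e_j$. Because the code is sparse, a block rarely has two active atoms. Write $\sigma$ for the ReLU and set $\varepsilon=1/\log\log d$.

**Trees.** Take a complete binary tree of depth $B$. Put an atom at each of its $2^B-1$ internal nodes and a neuron at each of its $2^B$ leaves. Label the two edges below each node by $+1$ and $-1$. If the path from the root to leaf $i$ visits atoms $j_1,\dots,j_B$ and takes edges $s_1,\dots,s_B$, set

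$$h_i(y)=\sigma\Big(\sum_{k=1}^B(1+\varepsilon^k)\,s_k\,y_{j_k}-1\Big).\tag{1}$$

For an atom $j$ at level $k$, fix leaves $j^+$ and $j^-$ below its two edges. The $j$-th output is

$$f_j=\varepsilon^{-k}(h_{j^+}-h_{j^-}).\tag{2}$$

The input $\pm e_j$ gives the value $\varepsilon^k$ to every leaf below the matching edge of $j$, and $0$ to all other leaves. Hence $f_j=\pm1$. For a descendant of $j$, the two terms of (2) cancel. An ancestor's output has modulus at most $\varepsilon$, and all remaining outputs vanish. So $f(\pm e_j)=\pm e_j+O(\varepsilon)$. Each input weight has squared norm $B+o(1)$.

**Carriers.** Let $e_1,\dots,e_K$ be coarse atoms of amplitude $\Delta$, where $\varepsilon\Delta\to\infty$. Put $u_0=\sum_{j\le K}e_j$ and $u_j=u_0-2e_j$. Define $K+1$ neurons and $K$ outputs by

$$c_n(y)=\sigma(\varepsilon\langle u_n,y\rangle-1),\qquad f_j=\frac{\Delta}{\varepsilon\Delta-1}\,(c_0-c_j).\tag{3}$$

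On $\Delta e_j$, the carrier $c_j$ is zero and all the others equal $\varepsilon\Delta-1$. On $-\Delta e_j$ these values are exchanged. Both inputs are reproduced exactly.

**Splitting.** To add a fine atom $e_l$ of amplitude $1$, replace one carrier $c_n$ by the two neurons

$$h^\pm(y)=\sigma\big(\varepsilon\langle u_n,y\rangle\pm(1+\varepsilon^2)y_l-1\big).\tag{4}$$

Use $(h^++h^-)/2$ in place of $c_n$ in (3), and set $f_l=\varepsilon^{-2}(h^+-h^-)$. Coarse inputs are treated exactly as before. On $\pm e_l$ we get $f_l=\pm1$, and the coarse outputs are $O(\varepsilon)$. Each carrier can be split for its own fine atom, at the cost of one neuron. For fixed $K$, all input weights have squared norm at most $1+o(1)$.

## 4. Main Theoretical Results

### 4.1. Key Theoretical Insights

**(I) Noise limits how many atoms a neuron can read.** With order $d$ neurons, thresholds must be about $\tau_+\sqrt{2\log d}\,\|w\|$ to suppress false alarms. An atom crosses such a threshold only if its squared cosine with $w$ is at least $1/\rho$. At most $\lfloor\rho\rfloor$ orthogonal atoms can do so.

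**(II) A neuron that reads $k$ atoms is worth $1-2^{-k}$ features.** Fix a random sign for every atom. With probability $2^{-k}$, all $k$ signs oppose the neuron and it stays silent. The remaining neurons must still span the signal.

**(III) Cancellation does not help.** Neurons with low thresholds might cancel one another's false alarms. The main work in the proof is to show that, at linear width, they then cancel on the signal too.

### 4.2. Definitions and Assumptions

We use the source's data model, with symmetric signs, and its architecture. All limits are as $d\to\infty$.

**Definition 1 (Data).** Let $x_0=\alpha_1\mathbf M_1z_1+\alpha_2\mathbf M_2z_2$. The $2d$ columns $\mathbf M_{kj}$, called atoms, are orthonormal. The entries of $z_1,z_2$ are independent. Each equals $+1$ or $-1$ with probability $p/2$ apiece and is $0$ otherwise, where $p=C_z/d$. The amplitudes are $\alpha_1=\Theta(1)$ and $\alpha_2=\Theta(d^{-c_0})$, with $0<c_0<1$.

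**Definition 2 (Networks).** Fix any $A\ge1$. For $\lambda>0$, the class $\mathcal G_\lambda$ consists of the maps

$$g(x)=\sum_{i=1}^m v_i\,\sigma(\langle w_i,x\rangle-b_i),\qquad m\le\lambda d,\qquad\|v_i\|\|w_i\|\le\exp(\log^A d).$$

**Condition 1 (Stages).** Fix a non-integer $\rho>0$, and put $B=\lfloor\rho\rfloor$ and $\gamma=1-2^{-B}$. Stage I ($k=1$) and Stage II ($k=2$) have top noise level and relative risk

$$\tau_+=\frac{\alpha_k}{\sqrt{2\rho\log d}},\qquad R_k(g)=\frac{\mathcal L(g)}{C_z\alpha_k^2}.$$

These are the source's noise scales $\Theta(\alpha_k/\sqrt{\log d})$, with the constant made explicit.

**Definition 3 (Degree).** The $\kappa$-degree of neuron $i$ in a stage is the number of atoms of that stage's dictionary satisfying $\langle w_i,\mathbf M_{kj}\rangle^2\ge\kappa\|w_i\|^2$. We denote it by $\deg_\kappa(i)$, and set it to zero if $w_i=0$.

### 4.3. Optimal Risk and Optimal Neurons

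**Theorem 1 (Exact Width–Risk Tradeoff).** *In Stage I,*

$$\inf_{g\in\mathcal G_\lambda}R_1(g)\longrightarrow(1-\lambda\gamma)_+ .$$

*The limit is the same if an arbitrary affine map may be added to $g$.*

**Remark 1.** For $\rho>1$, the risk can vanish exactly when $\lambda\ge1/\gamma$. Only the top of the noise interval matters. For a fixed set of detectable features, higher noise requires more neurons.

**Theorem 2 (Quantized Entanglement).** *Consider Stage I with $\rho>1$, and a sequence of networks in $\mathcal G_\lambda$.*

*(a) Suppose all but $o(d)$ input weights have squared cosine $1-o(1)$ with some atom. Then $R_1\ge(1-\lambda/2)_+-o(1)$, and this bound is attained.*

*(b) Suppose $\lambda\le1/\gamma$ and $R_1\to1-\lambda\gamma$. Then for every fixed $\kappa\in(\frac1{B+1},\frac1\rho)$, all but $o(d)$ neurons have $\deg_\kappa(i)=B$.*

**Remark 2.** In (b), the largest squared cosine of a typical neuron lies between $1/\rho-o(1)$ and $1-(B-1)/\rho+o(1)<2/\rho$. Optimal purity is therefore proportional to the noise variance, within a factor of two. It approaches one as the noise rises to the detection threshold.

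Call a network *separated* if each $w_i$ is orthogonal to all coarse atoms or to all fine atoms. Call it *single-atom* if each $w_i$ is orthogonal to all atoms but at most one.

**Theorem 3 (Sharing Across Scales).** *Consider Stage II with $\rho>1$, $\lambda>1$ and $c_0<1/2$. The infimum of $R_2$ converges to:*

*(a) $(2-\lambda)_+$ over all of $\mathcal G_\lambda$;*

*(b) $\big(1-(\lambda-1)\gamma\big)_+$ over the separated networks in $\mathcal G_\lambda$;*

*(c) $(2-\lambda/2)_+$ over the single-atom networks in $\mathcal G_\lambda$ if $\lambda\ge2$, and $+\infty$ if $\lambda<2$.*

**Remark 3.** Exact orthogonality is needed in (b) and (c). Both weight vectors of a split neuron (4) have cosine $1-o(1)$, in absolute value, with a fine atom. Such a neuron passes the source's purity test, yet its small residual carries the coarse signal. Across scales, an alignment score need not reveal what a neuron computes.

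## 5. Conclusion

At linear width, the noise level determines both the value of a neuron and the number of features it should read. The optimal degree of entanglement is an integer, and it increases as the noise falls.

**Limitations.** These are asymptotic results about optimal networks, and the convergence we prove is slow. We make no claim that gradient descent finds these networks, or about the source's dynamics at width $d^{1.1}$. Signed codes matter, since one pure neuron per atom suffices for nonnegative codes. We leave open integer $\rho$, unrestricted weights, polynomially small risk, and the upper bounds of Theorem 3(a,b) for $c_0\ge1/2$.

## References

Adler, M. and Shavit, N. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.

Allen-Zhu, Z. and Li, Y. Feature purification: How adversarial training performs robust deep learning. *FOCS 2021*, 2022.

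Anonymous. A theoretical analysis of curriculum training in diffusion models. Manuscript submitted to ICML, n.d.

Basu Roy Chowdhury, M. and Weiner, E. M. Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538, 2026.

Bini, D., Capovani, M., Romani, F., and Lotti, G. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Information Processing Letters*, 1979.

Calinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.

Donoho, D., Johnstone, I., Hoch, J., and Stern, A. Maximum entropy and the nearly black object. *JRSS B*, 1992.

Elhage, N., et al. Toy models of superposition. arXiv:2209.10652, 2022.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Hänni, K., Mendel, J., Vaintrob, D., and Chan, L. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.

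Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Kane, D. and Williams, R. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *STOC*, 2016.

Mencattini, T., Montagna, F., and Locatello, F. The rate-distortion-polysemanticity tradeoff in SAEs. arXiv:2605.14694, 2026.

Mendel, M. and Naor, A. Ramsey partitions and proximity data structures. *JEMS*, 2007.

Wang, R. Denoising is Stein: Moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.

Wen, Z. and Li, Y. Toward understanding the feature learning process of self-supervised contrastive learning. *ICML*, 2021.

Zeno, C., Ongie, G., Blumenfeld, Y., Weinberger, N., and Soudry, D. How do minimum-norm shallow denoisers look in function space? arXiv:2311.06748, 2023.

## Overview of Appendix

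Appendix A fixes notation and states the central lower bound. Appendix B proves three lemmas. Appendix C proves the lower bound, and Appendix D deduces the theorems.

## A. Notation and Proof Sketch

Put $L=\log d$. In Stage $k$ we divide inputs and outputs by $\alpha_k$ and use coordinates in which the atoms are standard basis vectors. This preserves the products $\|v_i\|\|w_i\|$. The noise level $\nu=\tau/\alpha_k$ is then uniform on an interval with upper endpoint $\nu_+=(2\rho L)^{-1/2}$.

For a scalar function $F$, let $\|F\|^2=\mathbb E F(\xi)^2$. In particular, $\ell(x)=\langle w,x\rangle-t$ has $\|\ell\|^2=\|w\|^2+t^2$. The standard normal density is $\phi$, and "w.h.p." means with probability $1-o(1)$.

**Proposition 1 (Value of a Neuron).** *Fix $0<\kappa<1/\rho$. Let $z\in\mathbb R^d\subseteq\mathbb R^{d_1}$ be distributed as $z_1$. Let $f:\mathbb R^{d_1}\to\mathbb R^d$ be an affine map plus a network obeying the bounds of Definition 2. Then*

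$$\frac1{C_z}\,\mathbb E\|f(z+\nu\xi)-z\|^2\ \ge\ 1-\frac1d\sum_{i=1}^m\big(1-2^{-\deg_\kappa(i)}\big)-o(1).\tag{5}$$

*Degrees refer to $e_1,\dots,e_d$. The $o(1)$ is uniform in $f$, in $d_1$ and in the lower endpoint of the noise interval.*

The proof uses the fact that any $o(d)$ neurons can be removed by projecting away their output vectors. After such a removal, the relevant hyperplanes form tight, well-separated classes (Lemma 2). The kink of one class cannot be cancelled by the others, so a class with a low threshold has negligible total weight (Lemma 3). We then fix the noise and the signs of the atoms, and show that the output stays near a subspace whose expected dimension is at most the sum in (5), up to $o(d)$.

## B. Technical Lemmas

**Lemma 1 (Risk of a Block).** *Fix $0<\rho'<\rho$ and $0\le c<1/2$. Let $y_0$ be the clean signal on a block of $O(1)$ atoms with amplitudes at most $d^c$. Let $f$ be a network on these coordinates with $O(1)$ neurons, all biases equal to $1$, $\|w_i\|^2\le\rho'$ and $\|v_i\|\le L^{o(1)}$. Suppose $\|f(y_0)-y_0\|=o(1)$ whenever exactly one atom is active. Then, uniformly in $\nu\le\nu_+$,*

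$$\mathbb E\|f(y_0+\nu\xi)-y_0\|^2=o(1/d).$$

*Proof.* The map $f$ is $L^{o(1)}$-Lipschitz and $f(0)=0$.

If no atom is active, the Gaussian bound $\mathbb E(Z-t)_+^2\le e^{-t^2/2}$ gives mean squared error at most $L^{o(1)}d^{-\rho/\rho'}$.

Exactly one atom is active with probability $O(1/d)$. The mean squared error is then $o(1)+L^{o(1)}\nu^2=o(1)$.

Two or more are active with probability $O(d^{-2})$. The mean squared error is then at most $L^{o(1)}d^{2c}$. All three contributions are $o(1/d)$. ∎

**Lemma 2 (Creating Gaps).** *Let $X$ be a finite pseudometric space. Let $X_0$ be the set of points whose closed $r_0$-ball has at most $N$ points. Let $Q\ge2$, and let $n\ge1$ be an integer. Then there are $r\in[r_0Q^{-n},r_0]$ and $X_1\subseteq X_0$ with*

$$|X_0\setminus X_1|\le|X|\,\frac{\log N}{n},$$

*such that $X_1$ splits into classes of diameter at most $2r/Q$ at mutual distance greater than $r/2$.*

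*Proof.* Put $r_k=r_0Q^{-k}$. For $x\in X_0$, the inequality $1-u\le\log(1/u)$ and telescoping give

$$\sum_{k=0}^{n-1}\Big(1-\frac{|\mathrm{Ball}(x,r_{k+1})|}{|\mathrm{Ball}(x,r_k)|}\Big)\le\log N .$$

Choose $k$ so that the $k$-th term, summed over $X_0$, is at most $|X|\log N/n$. Set $r=r_k$.

Order $X$ uniformly at random, and let $c(x)$ be the first point of $\mathrm{Ball}(x,r)$. Keep $x\in X_0$ if $c(x)$ is within $r/Q$ of $x$. The probability of discarding $x$ is exactly the $k$-th term above, so some ordering discards few enough points.

Take the classes to be the fibers of $c$ on the kept points. They have diameter at most $2r/Q$. If kept points $x,x'$ are within $r/2$, then $c(x)$ and $c(x')$ both lie in both $r$-balls. Hence $c(x)=c(x')$. ∎

**Lemma 3 (An Isolated Kink Cannot Be Cancelled).** *Let $q$ be a sufficiently large integer and $0<r\le1$. Let $\ell_i(x)=\langle w_i,x\rangle-t_i$ with $\|w_i\|=1$, and let $\ell_0$ have the same form, with $|t_0|\le\sqrt q$. Let $F$ be an affine function plus $\sum_i a_i|\ell_i|$. Suppose an index set $C$ satisfies*

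$$\|\ell_i-\ell_0\|\le2r/q^6\quad(i\in C),\qquad\min_\pm\|\ell_i\pm\ell_0\|\ge r/2\quad(i\notin C).$$

*Then $\Lambda=\sum_{i\in C}a_i\ell_i$ satisfies $\|\Lambda\|=O(q^7r^{-2}\mathcal E)$, with an absolute constant, where*

$$\mathcal E=e^{(|t_0|+1)^2/4}\|F\|+2^{-q}\sum_i|a_i| .$$

*Proof.* Put $h=r/q^2$ and $h'=r/q^4$. Write $x=(t_0+u)w_0+\zeta$, with $\zeta$ standard Gaussian on $w_0^\perp$. Then

$$\ell_i(x)=c_iu+\beta_i+\langle w_i,\zeta\rangle,\qquad c_i=\langle w_i,w_0\rangle,\quad\beta_i=c_it_0-t_i .$$

The last term has standard deviation $s_i=\sqrt{1-c_i^2}$. For $i\notin C$, flip the sign of $\ell_i$ if necessary so that $c_i\ge0$.

Let $\chi(\zeta)$ be either $1$ or $\langle e,\zeta\rangle$ for a unit vector $e\perp w_0$. Define

$$\mathcal T\varphi(u)=\mathbb E_\zeta\big[\chi(\zeta)\,\varphi((t_0+u)w_0+\zeta)\big].$$

This operator maps affine functions to affine functions. If $|c_iu+\beta_i|\ge qs_i$, then Cauchy–Schwarz and the Gaussian tail bound give

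$$\mathcal T|\ell_i|(u)=\operatorname{sign}(c_iu+\beta_i)\,\mathcal T\ell_i(u)+O(2^{-q}).\tag{6}$$

Consider $h'\le|u|\le h$. There are three kinds of index.

*Case 1: $i\in C$.* Here $s_i\le2r/q^6$, $c_i\ge1/2$ and $|\beta_i|\le(1+\sqrt q)\,2r/q^6\le h'/4$. So $c_iu+\beta_i$ has the sign of $u$ and modulus at least $h'/4\ge qs_i$. Thus (6) holds with sign equal to $\operatorname{sign}(u)$.

*Case 2: $i\notin C$ and $s_i<2h$.* We have $\|w_i-w_0\|\le\sqrt2\,s_i$ and $|t_i-t_0|\le|\beta_i|+\sqrt q\,s_i$. The separation hypothesis therefore forces $|\beta_i|\ge r/3$. So (6) holds with a constant sign, and $\mathcal T|\ell_i|$ is affine up to $O(2^{-q})$.

*Case 3: $i\notin C$ and $s_i\ge2h$.* Depending on $\chi$, the second derivative of $\mathcal T|\ell_i|$ is

$$\frac{2c_i^2}{s_i}\,\phi\Big(\frac{c_iu+\beta_i}{s_i}\Big)\qquad\text{or}\qquad\frac{2c_i^2\langle e,w_i\rangle}{s_i^2}\,\phi'\Big(\frac{c_iu+\beta_i}{s_i}\Big).$$

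We have $|\langle e,w_i\rangle|\le s_i$, and $\phi,\phi'$ are bounded on the strip of complex numbers with imaginary part in $[-1,1]$. So both expressions are $O(1/s_i)$ on the complex disc $|u|\le s_i$. By Cauchy's estimate, $\mathcal T|\ell_i|$ is within $O(2^{-q})$ of its degree-$q$ Taylor polynomial for $|u|\le h\le s_i/2$.

Summing the three cases, there is a polynomial $\pi$ of degree at most $q$ such that

$$\mathcal TF(u)=\operatorname{sign}(u)\,\mathcal T\Lambda(u)+\pi(u)+O\Big(2^{-q}\sum_i|a_i|\Big),\qquad h'\le|u|\le h .$$

Cauchy–Schwarz also gives $\int(\mathcal TF)^2(u)\,\phi(t_0+u)\,du\le\|F\|^2$. Hence $\pi+\mathcal T\Lambda$ has norm $O(\mathcal E)$ in $L^2[h',h]$, and $\pi-\mathcal T\Lambda$ has norm $O(\mathcal E)$ in $L^2[-h,-h']$.

A polynomial $\psi$ of degree at most $q$ satisfies $|\psi(u)|=O(q|I|^{-1/2}\|\psi\|_{L^2(I)})$ within distance $4|I|/q^2$ of an interval $I$. To see this, expand $\psi$ in Legendre polynomials. These obey $|P_k|\le1$ on $[-1,1]$ and $|P_k(x)|\le(|x|+\sqrt{x^2-1})^k$ outside it, which is $O(1)$ for $k\le q$ and $|x|\le1+8/q^2$.

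Both $\pi\pm\mathcal T\Lambda$ are therefore $O(qh^{-1/2}\mathcal E)$ on $[-h',h']$. Subtracting, the value at zero and the slope of the affine function $\mathcal T\Lambda$ are $O(q^6r^{-3/2}\mathcal E)$.

The choice $\chi=1$ bounds $\Lambda(t_0w_0)$ and $\partial_{w_0}\Lambda$. The other choices bound $\partial_e\Lambda$ for every unit $e\perp w_0$. Since $|t_0|\le\sqrt q$, the lemma follows. ∎

## C. Proof of Proposition 1

### C.1. Normalization

We may assume that the left side of (5) is at most $1$. Since $\Pr(z=0)$ is bounded below, $\mathbb E\|f(\nu\xi)\|^2=O(1)$. The top $1/L$ fraction of the noise interval therefore contains a fixed level $\nu'$ with $\mathbb E\|f(\nu'\xi)\|^2=O(L)$. Set

$$\mu=1/\nu',\qquad G(x)=f(x/\mu),\qquad s=\nu/\nu',\qquad y=s\xi,\qquad x=y+\mu z .$$

Then $\mu=(1+o(1))\sqrt{2\rho L}$, and the risk is $\mathbb E\|G(x)-z\|^2$. We have $s\le2$ always, and $s\ge L^{-1/2}$ w.h.p. Moreover,

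$$\mathbb E\|G(\xi)\|^2=O(L),\qquad\mathbb E\|G(y)\|^2=O(1).\tag{7}$$

Use $\sigma(t)=(t+|t|)/2$, rescale each neuron, and absorb constant neurons into the affine part. This gives

$$G=G_0+\sum_iv_i|\ell_i|,\qquad\ell_i(x)=\langle w_i,x\rangle-t_i,$$

with $G_0$ affine, $\|w_i\|=1$, $t_i\ge0$ and $\|v_i\|\le e^{L^A}$. Degrees are unchanged.

Fix $\theta\in(\kappa\rho,1)$ and put $T=\sqrt{2\theta L}$. Then

$$T-\mu\sqrt\kappa=\Omega(\sqrt L).\tag{8}$$

### C.2. Classes with low thresholds are negligible

Call an atom $j$ *popular* if $\sum_iw_{ij}^2>L$. There are at most $m/L$ popular atoms. Put $\eta=L^{-3}$, and call $j$ *heavy for $i$* if $j$ is not popular and $|w_{ij}|\ge\eta$. Each neuron has at most $L^6$ heavy atoms, and each atom is heavy for at most $L^7$ neurons.

Give the neurons the pseudometric $\min_\pm\|\ell_i\pm\ell_{i'}\|$. Apply Lemma 2 with

$$r_0=\eta/4,\qquad N=4L^7,\qquad q=\lceil L^{A+7}\rceil,\qquad Q=q^6,\qquad n=\lceil(\log L)^2\rceil .$$

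Then $r=d^{-o(1)}$. *Delete* the neurons of $X_0\setminus X_1$, of which there are $O(d/\log L)=o(d)$.

Suppose $j$ is heavy for $i$. Every neuron $i'$ within $\eta/2$ of $i$ has $|w_{i'j}|\ge\eta/2$, so there are at most $N$ such neurons. Thus $i$ and all neurons within $r_0$ of it belong to $X_0$. If $i$ is undeleted, it follows that its class has at most $N$ members, and that every undeleted neuron outside this class is farther than $r/2$ from $i$.

Let $U_0$ be the span of the output vectors of deleted neurons and the eigenvectors of $\mathbb E[G(\xi)G(\xi)^\top]$ with eigenvalue above $L^2/d$. By (7), $\dim U_0=o(d)$. Let $P_0$ be the projection onto $U_0^\perp$. For every unit vector $u$,

$$\|\langle u,P_0G\rangle\|\le L/\sqrt d .$$

Call a class $C$ *low* if it contains a neuron that has a heavy atom and threshold at most $T$. Take one such neuron as the reference $\ell_0$ of $C$. Choose signs $\tilde\ell_i=\pm\ell_i$ so that $\|\tilde\ell_i-\ell_0\|\le2r/q^6$ for $i\in C$, and put

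$$\Lambda_C=\sum_{i\in C}P_0v_i\,\tilde\ell_i .$$

Apply Lemma 3 to $F=\langle u,P_0G\rangle$, in which the deleted neurons do not appear. We have $e^{(T+1)^2/4}=d^{\theta/2+o(1)}$, while $2^{-q}me^{L^A}$ is smaller than every inverse power of $d$. Hence $\|\langle u,\Lambda_C\rangle\|\le d^{-(1-\theta)/2+o(1)}$. The values of $\Lambda_C$ lie in a space of dimension at most $N$, so every low class satisfies

$$\|\Lambda_C(0)\|+\|\nabla\Lambda_C\|_F\le d^{-(1-\theta)/2+o(1)}.\tag{9}$$

### C.3. The output lies near a small subspace

Write $z_j=\omega_j\mathbf 1\{j\in S\}$, where $\omega$ is a uniform sign vector independent of the support $S$. Define two kinds of neuron.

- Neuron $i$ is *unstable* if $|\ell_i(y)|\le1/L$ or $|\langle w_i,y\rangle|\ge L^{1/4}$. This has probability $o(1)$, uniformly in $i$.
- Neuron $i$ is *awake* if $\omega_jw_{ij}\ge\sqrt\kappa$ for some $j\le d$. This has probability exactly $1-2^{-\deg_\kappa(i)}$.

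Let $U$ be the span of $U_0$, the vector $G(y)$, and the output vectors of all unstable or awake neurons. It depends only on $(y,\omega)$, and

$$\mathbb E\dim U\le\sum_i\big(1-2^{-\deg_\kappa(i)}\big)+o(d).\tag{10}$$

Let $P$ be the projection onto $U^\perp$. We claim that

$$\|PG(x)\|\to0\quad\text{in probability.}\tag{11}$$

Let $J$ be the Jacobian of $G$ at $y$, which exists almost surely. We have the exact identity

$$G(x)=G(y)+\mu Jz+\sum_iv_i\delta_i,\qquad\delta_i=|\ell_i(x)|-\operatorname{sign}(\ell_i(y))\,\ell_i(x).$$

The term $\delta_i$ vanishes unless $\ell_i$ changes sign between $y$ and $x$. Since $PG(y)=0$, two terms remain.

**The linear term.** Let $P_1$ project onto the orthogonal complement of the output vectors of unstable neurons, so that $P=PP_1$. For an independent standard Gaussian $\xi'$, put

$$y_\pm=\sqrt{1-L^{-4}}\;y\pm sL^{-2}\xi' .$$

Both points have the law of $y$. So $\|G(y_\pm)\|\le L$ w.h.p., by (7).

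Also $\max_i|\langle w_i,\xi'\rangle|=O(\sqrt L)$ w.h.p. On that event each stable $\ell_i$ moves by less than $1/L$ from $y$ to $y_\pm$, and keeps its sign. Hence

$$P_1\big(G(y_+)-G(y_-)\big)=2sL^{-2}P_1J\xi',$$

and so $\|P_1J\xi'\|\le L^4$ w.h.p.

For a fixed matrix $H$, the Paley–Zygmund inequality gives $\Pr(\|H\xi'\|\ge\|H\|_F/2)\ge3/16$. Therefore $\|P_1J\|_F\le2L^4$ w.h.p. Finally, $z$ is independent of $y$, so $\mathbb E[\|P_1Jz\|^2\mid y]\le p\|P_1J\|_F^2$. It follows that $\mu\|PJz\|\to0$ in probability.

**The sign changes.** The following three events hold w.h.p.:

- $|S|\le L$.
- $S$ contains no popular atom. The failure probability is at most $pm/L$.
- No neuron has two heavy atoms in $S$. The failure probability is at most $mL^{12}p^2$.

Assume that they hold. For any neuron, the atoms of $S$ that are not heavy for it move $\ell_i$ by at most $\mu L\eta<1/L$.

Consider a neuron with $Pv_i\ne0$ and $\delta_i\neq0$. It is undeleted, stable and not awake. Because it changes sign, it has a heavy atom in $S$, and hence exactly one. Therefore

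$$\max\{\ell_i(y),\ell_i(x)\}\le L^{1/4}+\mu\sqrt\kappa+1/L-t_i .$$

If $t_i>T$, the right side is negative by (8), which contradicts the sign change. So $t_i\le T$ and the neuron belongs to a low class.

Let $\mathcal C(S)$ be the set of low classes containing a neuron with a heavy atom in $S$. We have shown that

$$P\sum_iv_i\delta_i=P\sum_{C\in\mathcal C(S)}\ \sum_{i\in C}P_0v_i\delta_i .\tag{12}$$

There are at most $L^8$ such classes, with at most $4L^{15}$ members in total.

Condition on $z$ and on $s\in[L^{-1/2},2]$. This fixes $\mathcal C(S)$ and leaves $\xi$ standard Gaussian. Within a class, $\|\tilde\ell_i-\ell_0\|\le L^{-48}$. Also $\mu\|z\|=O(L)$. At each of the two points $y$ and $x$, Gaussian anti-concentration and Markov's inequality give

$$\Pr\big(|\ell_0|\le L^{-20}\big)\le L^{-19},\qquad\Pr\big(|\tilde\ell_i-\ell_0|\ge L^{-20}\big)=O(L^{-27}).$$

By a union bound, w.h.p. the functions $\tilde\ell_i$ of each class in $\mathcal C(S)$ share one sign at $y$ and share one sign at $x$. Replacing $\ell_i$ by $-\ell_i$ does not change $\delta_i$. Each inner sum in (12) is therefore $0$ or $\pm2\Lambda_C(x)$.

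By (9), the conditional expectation of $\sum_{C\in\mathcal C(S)}\|\Lambda_C(x)\|$ is at most $d^{-(1-\theta)/2+o(1)}$. This proves (11).

### C.4. From the subspace to the risk

Projection does not increase norms, so

$$\|G(x)-z\|^2\ \ge\ \|Pz\|^2-2\|z\|\min\{\|PG(x)\|,\|z\|\}.$$

The last term tends to zero in probability by (11). It is bounded in $L^2$ because $\mathbb E\|z\|^4=O(1)$. Its expectation is therefore $o(1)$.

Given $(y,\omega)$, the projection $P$ is fixed, and the coordinates of $z$ are independent with variance $p(1-p)$. Hence

$$\mathbb E\|Pz\|^2\ge p(1-p)\,(d-\mathbb E\dim U).$$

Together with (10), this gives (5). All estimates depend only on $C_z,\lambda,\rho,\kappa$ and $A$. ∎

## D. Proofs of the Main Theorems

To apply Proposition 1 in either stage, condition on the code of the other scale and keep only the output coordinates of the current scale. The conditioning changes only the biases and the affine part. So $R_k(g)$ is at least the right side of (5).

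Fix $\kappa\in(\frac1{B+1},\frac1\rho)$. Bessel's inequality gives $\kappa\deg_\kappa(i)\le1$, so $\deg_\kappa(i)\le B$ for every neuron.

### D.1. Proof of Theorem 1

Each summand in (5) is at most $\gamma$. Thus $R_1\ge1-\lambda\gamma-o(1)$, even with an added affine map.

If $B=0$, the zero network attains this bound. Otherwise, place disjoint depth-$B$ trees on the coarse atoms until the neurons or the atoms run out. They cover $\min\{1,\lambda\gamma\}d-O(1)$ atoms.

Since $B<\rho$, Lemma 1 shows that each tree has risk $o(1/d)$. The trees write to orthogonal coordinates, so their risks add to $o(1)$. Each uncovered coarse atom adds $1/d$ to $R_1$. The fine atoms together add $\alpha_2^2/\alpha_1^2=o(1)$. ∎

### D.2. Proof of Theorem 2

(a) All but $o(d)$ neurons have degree at most one. So (5) gives $R_1\ge1-\lambda/2-o(1)$. Trees of depth one attain the bound.

(b) Let $m'$ be the number of neurons of degree less than $B$. By (5) and the assumed risk,

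$$\lambda\gamma d-o(d)\ \le\ \sum_i\big(1-2^{-\deg_\kappa(i)}\big)\ \le\ \lambda\gamma d-2^{-B}m' .$$

Hence $m'=o(d)$. ∎

### D.3. Proof of Theorem 3

Put $\Delta=\alpha_1/\alpha_2=\Theta(d^{c_0})$. In normalized units, coarse atoms have amplitude $\Delta$ and fine atoms have amplitude $1$. Since $c_0<1/2$ and $\rho>1$, Lemma 1 applies to carrier blocks of any fixed size $K$, whether or not they are split.

**(a)** The output lies in a subspace of dimension at most $m$. The signal covariance is at least $pI$ on a space of dimension $2d$. So $R_2\ge(2d-m)/d\ge2-\lambda$.

For the upper bound, fix $K$ with $1/K<\lambda-1$. Cover the coarse atoms with $d+\lceil d/K\rceil$ carriers. Spend each remaining neuron on a split, up to $d$ splits. Each uncovered fine atom adds $1/d$ to $R_2$, so $R_2\le(2-\lambda+1/K)_++o(1)$. Now let $K\to\infty$.

**(b)** Let $m_1$ be the number of neurons that are not orthogonal to all coarse atoms. Condition on everything except $z_1$. The output then ranges over an affine space of dimension at most $m_1$, so $R_2\ge\Delta^2(d-m_1)/d$.

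Bounded risk therefore forces $m_1\ge d-o(d)$. In a separated network these neurons have degree zero with respect to the fine atoms. So (5) gives $R_2\ge1-(\lambda-1)\gamma-o(1)$.

To attain this, use unsplit carriers on the coarse atoms and depth-$B$ trees on the fine atoms, and let $K\to\infty$.

**(c)** Suppose that at most one neuron has a nonzero input weight on a given coarse atom $j$. Condition on a value $\nu\ge\nu_+/2$, an event of probability at least $1/2$, and on all other input coordinates. Output $j$ is then a piecewise affine function of input coordinate $j$, with at most one breakpoint. It is thus affine on one of the two half-lines starting at zero. By symmetry, take this to be the positive half-line, and call the slope $\beta$.

- If $|\beta|\ge1/2$, the event $\{z_{1j}=0,\ \xi_j>0\}$ contributes mean squared error $\Omega(\nu^2)=\Omega(1/L)$.
- If $|\beta|<1/2$, then for each $\xi_j>0$ the errors at $z_{1j}=0$ and at $z_{1j}=1$ differ by at least $\Delta/2$. This contributes $\Omega(p\Delta^2)$.

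Each such atom therefore costs $\Omega(\min\{1/L,\Delta^2/d\})$, which is of larger order than $1/d$. So bounded risk requires two neurons for all but $o(d)$ coarse atoms. For $\lambda<2$ this is impossible, and the infimum diverges.

For $\lambda\ge2$, at most $(\lambda-2)d+o(d)$ neurons remain for the fine atoms, each of degree at most one. So (5) gives $R_2\ge2-\lambda/2-o(1)$. Unsplit carriers with $K=1$, together with depth-one trees on the fine atoms, form a single-atom network attaining $(2-\lambda/2)_++o(1)$. ∎
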